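\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\y}{\bm{y}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator*{\minimize}{minimize}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{A Short Analysis of the Lasry--Lions Homotopy Method for\\
Mathematical Programs with Complementarity Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

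\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence and complexity guarantees of the
homotopy method of Wang, Themelis, Markovsky and Patrinos for mathematical
programs with complementarity constraints. One algebraic identity yields the
Lasry--Lions double envelope of the complementarity set, together with its
differentiability and its gradient. The multipliers of the method eventually lie
in a fixed closed cone, so that Clarke and Mordukhovich stationarity follow from
one passage to the limit. For the finite version of the method, a geometric sum
bounds the number of gradient evaluations by $\mathcal O(\epsilon^{-4})$, which
removes a logarithmic factor from the original bound. The proofs use no minimax
theorem, strong duality, epi-convergence or regularity theory for envelopes.
\end{abstract}

\section{Introduction}

The subject of this paper is the mathematical program with complementarity
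constraints (MPCC)
\begin{equation}\label{mpcc}
\minimize_{x\in C}\ f(x)\quad\text{subject to}\quad
G(x)\ge0,\ \ H(x)\ge0,\ \ \langle G(x),H(x)\rangle=0,
\end{equation}
with continuously differentiable $f:\R^n\to\R$ and $G,H:\R^n\to\R^p$, and a
nonempty closed convex set $C\subseteq\R^n$.

The usual constraint qualifications fail for \eqref{mpcc}. This has led to
dedicated notions of stationarity \cite{SS} and to dedicated algorithms, among
them regularization \cite{Sch}, penalty \cite{HR,LO} and augmented Lagrangian
methods \cite{JKMW}. Wang, Themelis, Markovsky and Patrinos \cite{WTMP} replace
the indicator function of each complementarity constraint by its Lasry--Lions
double envelope \cite{LL}, a smoothing used earlier for homotopy methods in
\cite{STP}. Their main result is that feasible limits of the resulting method
are Clarke or Mordukhovich stationary under suitable qualifications, and that an
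$\epsilon$-approximate Clarke stationary point costs
$\mathcal O(\epsilon^{-4}\log\epsilon^{-1})$ gradient evaluations.

Their proof has three parts. The envelope is computed by relaxing a discrete
maximum to a simplex, applying the minimax theorem, and solving Lagrangian dual
problems case by case; its smoothness is taken from general theory. Convergence
is derived from a study of cluster points of the multipliers, epi-convergence and
consistent approximations. The complexity bound adapts Grapiglia's analysis of
the quadratic penalty method \cite{Gra}.

More recently, Wang, Themelis and Patrinos extended the envelope formula to
vertical complementarity constraints \cite[Theorem 3.4]{WTP} and used it in an
augmented Lagrangian method. We do not treat that setting, and our comparisons of
proofs refer to \cite{WTMP}.

\subsection{Contribution}

We prove all three parts from the definitions.

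First, the envelope formula \cite[Theorem 3.5]{WTMP} and the smoothness of the
envelope both follow from the identity \eqref{identity}, which places the
envelope between two quadratics that touch. This is the main simplification. The
identity is suggested by two known facts, neither of which is used in the proof.
One is that a double envelope is a Moreau envelope of the proximal hull
\cite[Example 1.46]{RW}, as is also recalled in \cite{WTMP}. The other is that
the squared Euclidean norm, restricted to vectors with at most one nonzero entry,
has the squared $\ell_1$-norm as its convex envelope; see \cite{BR}.

Second, we obtain the convergence theorems
\cite[Theorems 4.8, 4.10 and 4.11]{WTMP} together, by showing that the
multipliers themselves, and not just their limits, belong to the cone at the
limit point. A similar stabilization of cones appears in \cite[Lemma 2.8]{WTP}.
What remains is the classical Fritz John normalization.

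Third, we prove the complexity theorems \cite[Theorems 5.7 and 5.10]{WTMP},
without the logarithmic factor in the latter. The ingredients here are known. The
bound on the penalty parameter is that of \cite{Gra,WTMP}, a single compact set
serves for all subproblems as in \cite{GG}, and summing costs over a geometric
sequence of penalty parameters is standard; see, e.g., \cite{KMM}.

Two clauses in the original statements need a qualification. The multipliers in
\cite[Theorem 4.8]{WTMP} are bounded, but in general they converge only along
subsequences (Example~\ref{ex}). The iteration bound in \cite[Theorem 5.7]{WTMP}
must allow for termination at the first iteration, because its logarithm can be
negative.

\subsection{Notation}

We write $\R_+$, $\R_-$ and $\R_{++}$ for the nonnegative, nonpositive and
positive reals, and $[t]_+:=\max\{t,0\}$. Let
\[
D:=\{z\in\R^2_+\mid z_1z_2=0\},\qquad F_i:=(G_i,H_i),\qquad
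F:=(F_1,\dots,F_p):\R^n\to\R^{2p}.
\]
Thus $x\in C$ is feasible exactly when $F_i(x)\in D$ for all $i$. The Jacobian of
$F$ is $JF$. A multiplier $\y=(\y_1,\dots,\y_p)\in\R^{2p}$ has one entry for each
scalar component $G_i$ or $H_i$ of $F$. The indicator function of $D$ is
$\delta_D$, and the Euclidean projection onto $D$ is $\Pi_D$. The normal cone
$N_C(x)$ is $\{v\mid\langle v,x'-x\rangle\le0\ \forall x'\in C\}$ for $x\in C$,
and is empty otherwise. Its graph is closed.

\section{Preliminaries}

This section recalls the definitions used in \cite{WTMP}.

\subsection{Stationarity Concepts}

The Clarke limiting cone and the limiting normal cone at $z\in D$ are the closed
cones
\begin{equation}\label{cones}
N_D^{\rm C}(z)=\{y\in\R^2\mid y_1z_1=y_2z_2=0,\ y_1y_2\ge0\},\qquad
N_D(z)=N_D^{\rm C}(z)\setminus\R^2_{++}.
\end{equation}
At the origin they equal $\R^2_-\cup\R^2_+$ and $\R^2_-\cup D$, respectively.
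Elsewhere both are the line orthogonal to $z$.

\begin{definition}[C-, M- and AM-stationarity]
A feasible point $x$ is \emph{C-stationary} if
\begin{equation}\label{stat}
0\in\nabla f(x)+JF(x)^\top\y+N_C(x)
\end{equation}
for some $\y$ with $\y_i\in N_D^{\rm C}(F_i(x))$ for all $i$. It is
\emph{M-stationary} if this holds with $N_D$ in place of $N_D^{\rm C}$. It is
\emph{AM-stationary} if there are $x^\nu\to x$, $D\ni z_i^\nu\to F_i(x)$ and
$\y_i^\nu\in N_D(z_i^\nu)$ such that
$\dist(-\nabla f(x^\nu)-JF(x^\nu)^\top\y^\nu,N_C(x^\nu))\to0$.
\end{definition}

\subsection{Constraint Qualifications}

The pair $F_i$ is \emph{well-behaved} if the origin is not in the closure of
$F_i(\R^n)\cap\R^2_{++}$. At a feasible point $x$, consider the closed cone
\[
K(x):=\prod_{i=1}^pK_i(x),\qquad
K_i(x):=\begin{cases}
N_D(F_i(x))&\text{if $F_i$ is well-behaved},\\
N_D^{\rm C}(F_i(x))&\text{otherwise}.
\end{cases}
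\]

\begin{definition}[BCCQ and BCQ$^+$]
\emph{BCCQ} holds at a feasible point $x$ if every $\y\in K(x)$ with
$0\in JF(x)^\top\y+N_C(x)$ vanishes in all entries that belong to nonconstant
components of $F$. \emph{BCQ$^+$} is the same condition with
$\prod_iN_D(F_i(x))$ in place of $K(x)$.
\end{definition}

The two conditions coincide when every $F_i$ is well-behaved.

\section{The Double Envelope of the Complementarity Set}

For $\lambda>\mu>0$, the Lasry--Lions double envelope of $\delta_D$ is
\begin{equation}\label{env}
\env_{\lambda,\mu}\delta_D(z):=\sup_{w\in\R^2}
\Bigl\{\tfrac1{2\lambda}\dist(w,D)^2-\tfrac1{2\mu}\|w-z\|^2\Bigr\}.
\end{equation}
Put $\beta:=\mu/\lambda$ and $\alpha:=1-\beta$. The function
$r_\beta:=\lambda\env_{\lambda,\mu}\delta_D$ depends only on $\beta$. To compute
it, we decompose each $z\in\R^2$ as $z=u+\alpha y$, with $u\in\R^2_+$, as
follows:
\begin{equation}\label{table}
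\renewcommand{\arraystretch}{1.35}
\begin{array}{ll|c|c|c}
\multicolumn{2}{c|}{\text{region}}&u&y&u+y\\\hline
\mathrm O_-:&z_1\le0,\ z_2\le0&(0,0)&z/\alpha&z/\alpha\\
\mathrm H_\beta^-:&z_1\ge0,\ z_2\le\alpha z_1&(z_1,0)&(0,z_2/\alpha)&(z_1,z_2/\alpha)\\
\mathrm H_\beta^+:&z_2\ge0,\ z_1\le\alpha z_2&(0,z_2)&(z_1/\alpha,0)&(z_1/\alpha,z_2)\\
\mathrm T_\beta:&z_1\ge\alpha z_2,\ z_2\ge\alpha z_1&
\frac{(z_1-\alpha z_2,\ z_2-\alpha z_1)}{1-\alpha^2}&(u_2,u_1)&(u_1+u_2,u_1+u_2)
\end{array}
\end{equation}
The four regions are closed convex cones that cover the plane. Where they
overlap, any applicable row may be used.

\begin{theorem}[Envelope and gradient]\label{thm:env}
For every $\beta\in(0,1)$,
\begin{equation}\label{r}
r_\beta(z)=\begin{cases}
\frac1{2(1-\beta)}\|z\|^2&\text{on }\mathrm O_-,\\[3pt]
\frac1{2(1-\beta)}\min\{z_1,z_2\}^2&\text{on }\mathrm H_\beta^\pm,\\[3pt]
\frac1{2\beta(2-\beta)}(z_1+z_2)^2-\frac1{2\beta}\|z\|^2&\text{on }\mathrm T_\beta.
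\end{cases}
\end{equation}
The function $r_\beta$ is differentiable, its gradient $R_\beta(z)$ is the vector
$y$ in \eqref{table}, and $R_\beta$ is Lipschitz continuous with modulus
$\max\{\frac1\beta,\frac1{1-\beta}\}$.
\end{theorem}

\begin{proof}
For $w\in\R^2$ and $u\in\R^2_+$ define
\[
\ell_w(z):=\tfrac12\dist(w,D)^2-\tfrac1{2\beta}\|w-z\|^2,\qquad
q_u(z):=u_1u_2+\tfrac1{2\alpha}\|z-u\|^2,
\]
so that $r_\beta=\sup_w\ell_w$. Let $m:=\max\{w_1,w_2,0\}$. Since $D$ is the
union of the two nonnegative half-axes, $\dist(w,D)^2=\|w\|^2-m^2$. Since
$\alpha+\beta=1$, we also have
$\frac1\alpha\|z-u\|^2+\frac1\beta\|w-z\|^2
=\|w-u\|^2+\frac1{\alpha\beta}\|z-\beta u-\alpha w\|^2$.
Expanding $\|w-u\|^2$ now gives
\begin{equation}\label{identity}
q_u(z)-\ell_w(z)=\tfrac12(m-u_1-u_2)^2+u_1(m-w_1)+u_2(m-w_2)
+\tfrac1{2\alpha\beta}\|z-\beta u-\alpha w\|^2 .
\end{equation}
All four terms are nonnegative. Hence $\ell_w\le r_\beta\le q_u$ on $\R^2$ for
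all $w\in\R^2$ and $u\in\R^2_+$.

Fix $z$, take $u$ and $y$ from \eqref{table}, and let $w:=u+y$. The last column
shows that $m=u_1+u_2$, and that $w_j=m$ whenever $u_j>0$. Moreover,
$\beta u+\alpha w=u+\alpha y=z$. So all four terms vanish, and the quadratics
$\ell_w$ and $q_u$ agree at $z$. Their gradients there, $(w-z)/\beta$ and
$(z-u)/\alpha$, both equal $y$. As $r_\beta$ lies between them, it is
differentiable at $z$, with
\[
\nabla r_\beta(z)=y,\qquad
r_\beta(z)=u_1u_2+\tfrac\alpha2\|y\|^2=\tfrac12\langle y,z\rangle .
\]
The last equality holds because $\langle y,u\rangle=2u_1u_2$ in every row.
Substituting $y$ gives \eqref{r}; on $\mathrm T_\beta$ the value is
$(2z_1z_2-\alpha\|z\|^2)/(2(1-\alpha^2))$, and $1-\alpha^2=\beta(2-\beta)$.

Finally, on each region $R_\beta$ is given by a symmetric matrix with eigenvalues
in $\{0,\frac1\alpha,\frac1{1+\alpha},-\frac1\beta\}$. Cutting a segment at the
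boundaries of the regions yields the Lipschitz bound.
\end{proof}

We record three consequences. For $y=R_\beta(z)$, the table shows that
\begin{gather}
y_1y_2\ge0,\quad\text{and}\quad y\in\R^2_{++}\ \text{ only if }\
z=u+\alpha y\in\R^2_{++};\label{sign}\\
y_1=0\ \text{ if }\ z_1=0\ \text{ or }\ \alpha z_1\ge[z_2]_+,\quad
\text{and likewise with the indices exchanged}.\label{zero}
\end{gather}
Also, the function $\min\{z_1,z_2\}$ is $1$-Lipschitz and vanishes on $D$, and
$w=z$ is admissible in \eqref{env}. Therefore
\begin{equation}\label{lower}
\min\{z_1,z_2\}^2\le\dist(z,D)^2\le2r_\beta(z).
\end{equation}

\begin{remark}
The proof shows that
$r_\beta(z)=\min_{u\ge0}\{u_1u_2+\frac1{2\alpha}\|z-u\|^2\}$. Thus $r_\beta$ is a
Moreau envelope of the classical product penalty on $\R^2_+$. This explains the
table, whose rows correspond to the four possible supports of the minimizer $u$.
\end{remark}

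\section{Convergence of the Homotopy Approach}

The subproblems of the method minimize over $C$ the function
\[
s_{\lambda,\beta}:=f+\tfrac1\lambda P_\beta,\qquad\text{where}\quad
P_\beta:=\sum_{i=1}^pr_\beta\circ F_i\ge0 .
\]
By Theorem~\ref{thm:env},
$\nabla s_{\lambda,\beta}(x)=\nabla f(x)+JF(x)^\top\y$ with
$\y_i=\frac1\lambda R_\beta(F_i(x))$.

\begin{theorem}[Stationarity of limit points]\label{thm:conv}
Let $\lambda^\nu>0$ and $\beta^\nu\in(0,1)$, with $\limsup_\nu\beta^\nu<1$.
Suppose that $x^\nu\to x$, that $F_i(x)\in D$ for all $i$, and that
\begin{equation}\label{res}
\dist\bigl(-\nabla s_{\lambda^\nu,\beta^\nu}(x^\nu),N_C(x^\nu)\bigr)\to0 .
\end{equation}
Put $\y_i^\nu:=\frac1{\lambda^\nu}R_{\beta^\nu}(F_i(x^\nu))$.
\begin{enumerate}
\item If BCCQ holds at $x$, then $\{\y^\nu\}$ is bounded, and each of its cluster
points lies in $K(x)$ and satisfies \eqref{stat}. In particular, $x$ is
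C-stationary.
\item If every $F_i$ is well-behaved, then $x$ is AM-stationary. If BCQ$^+$ also
holds at $x$, then $x$ is M-stationary.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{res}, $x^\nu\in C$ for large $\nu$, so $x$ is feasible. We claim that,
for large $\nu$,
\begin{equation}\label{claim}
\y^\nu\in K(x),\quad\text{and the entries of $\y^\nu$ that belong to constant
components of $F$ vanish.}
\end{equation}
If $G_i(x)>0$, then $H_i(x)=0$, and so
$(1-\beta^\nu)G_i(x^\nu)\ge[H_i(x^\nu)]_+$ eventually. The same holds with $G_i$
and $H_i$ exchanged. By \eqref{zero}, an entry of $\y^\nu$ is therefore
eventually zero if its component of $F$ is positive at $x$ or is identically
zero. This covers all constant components. Together with \eqref{sign}, it also
gives $\y_i^\nu\in N_D^{\rm C}(F_i(x))$. If $\y_i^\nu\in\R^2_{++}$ for infinitely
many $\nu$, then $F_i(x)=0$, and $F_i(x^\nu)\in\R^2_{++}$ for those $\nu$ by
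\eqref{sign}, so $F_i$ is not well-behaved. This proves \eqref{claim}.

(i) Let $\tau^\nu:=1/(1+\|\y^\nu\|)$, and let $(\tau,\bm\eta)$ be any cluster
point of the bounded sequence $(\tau^\nu,\tau^\nu\y^\nu)$. Multiply \eqref{res}
by $\tau^\nu$ and pass to the limit. Since $N_C$ is cone-valued with closed
graph,
\[
0\in\tau\nabla f(x)+JF(x)^\top\bm\eta+N_C(x),\qquad\tau+\|\bm\eta\|=1,
\]
and $\bm\eta$ inherits both properties in \eqref{claim}. If $\tau=0$, then BCCQ
forces $\bm\eta=0$, a contradiction. Hence $\{\y^\nu\}$ is bounded. Its cluster
points are the vectors $\bm\eta/\tau$, which lie in $K(x)$ and satisfy
\eqref{stat}.

(ii) Here $K(x)=\prod_iN_D(F_i(x))$. Thus \eqref{res} and \eqref{claim} give
AM-stationarity with $z_i^\nu:=F_i(x)$. Moreover, BCQ$^+$ is now BCCQ, and (i)
gives M-stationarity.
\end{proof}

Cluster points cannot be replaced by a limit in (i).

\begin{example}[Oscillating multipliers]\label{ex}
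Let $C=\R^2$, $p=1$, $f(x)=x_1$ and $F(x)=(x_1,x_1+x_2^2)$. BCCQ holds at the
origin, because $y_1+y_2=0$ and $y_1y_2\ge0$ imply $y=0$. Fix $\beta$, let
$\lambda^\nu\searrow0$, and put $t^\nu:=(1-\beta)\lambda^\nu$. Take
$x^\nu=(-t^\nu/2,0)$ for even $\nu$ and $x^\nu=(-t^\nu,\sqrt{t^\nu})$ for odd
$\nu$. Then $x^\nu\to0$ and $F(x^\nu)\in\mathrm O_-$. The multipliers alternate
between $(-\frac12,-\frac12)$ and $(-1,0)$, while
$\nabla s_{\lambda^\nu,\beta}(x^\nu)=0$ for all $\nu$.
\end{example}

\subsection{Feasible Initialization}

Algorithm 1 of \cite{WTMP} starts from a feasible point $x^0$. Its iterates
$x^\nu\in C$ satisfy $s_{\lambda^\nu,\beta^\nu}(x^\nu)\le f(x^0)$, and they
satisfy \eqref{res} when the inner tolerances tend to zero.

\begin{corollary}
Let $\{x^\nu\}$ have these properties, with $\lambda^\nu\to0$ and
$\limsup_\nu\beta^\nu<1$. Then every cluster point is feasible, and
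Theorem~\ref{thm:conv} applies to every convergent subsequence.
\end{corollary}

\begin{proof}
By \eqref{lower},
$\sum_i\dist(F_i(x^\nu),D)^2\le2\lambda^\nu(f(x^0)-f(x^\nu))$. The right-hand
side tends to zero along any convergent subsequence.
\end{proof}

\section{Finite Algorithm and Complexity Analysis}

In this section $\beta\in(0,1)$ is fixed, and the method stops at a prescribed
accuracy $\epsilon$.

\subsection{Assumptions}

The hypotheses are those of \cite[Section 5]{WTMP}. Only the first is needed for
the outer complexity.

\begin{assumption}\label{a:level}
The set $\{x\in C\mid f(x)\le b\}$ is compact for every $b\in\R$. In particular,
$f$ has a finite lower bound $\underline f$ on $C$.
\end{assumption}

\begin{assumption}\label{a:lip}
The maps $F$ and $JF$ are Lipschitz continuous, and $\nabla f$ is
$L_f$-Lipschitz continuous.
\end{assumption}

\begin{assumption}[First-order inner solver]\label{a:solver}
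There is a constant $c_1$ with the following property. Let a subproblem objective
$s$ have an $L$-Lipschitz gradient on $\conv\{x\in C\mid s(x)\le s(\tilde x)\}$,
where $\tilde x\in C$. Started at $\tilde x$, the inner solver finds $x\in C$
with $s(x)\le s(\tilde x)$ and $\dist(-\nabla s(x),N_C(x))\le\epsilon$ in at most
$c_1\bigl(1+L(s(\tilde x)-\underline f)\epsilon^{-2}\bigr)$ gradient evaluations.
\end{assumption}

The last assumption is the requirement on the solver in
\cite[Theorem 5.10]{WTMP}, weakened to allow a fixed cost per call.

\subsection{Algorithm and Outer Complexity}

The following is Algorithm 2 of \cite{WTMP} with its geometric update rule.

\begin{algo}\label{alg}
Choose $\epsilon,\lambda^0>0$, $\rho\in(0,1)$ and $x^0\in C$ with
$P_\beta(x^0)\le\epsilon^2/4$. For $\nu=1,2,\dots$:
\begin{itemize}
\item[1.] Set $\lambda^\nu:=\rho^\nu\lambda^0$ and
$s_\nu:=s_{\lambda^\nu,\beta}$.
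\item[2.] Let $x^{\nu,0}$ minimize $s_\nu$ over $\{x^0,x^{\nu-1}\}$. Run the inner
solver from $x^{\nu,0}$ to obtain $x^\nu\in C$ with
$s_\nu(x^\nu)\le s_\nu(x^{\nu,0})$ and
$\dist(-\nabla s_\nu(x^\nu),N_C(x^\nu))\le\epsilon$.
\item[3.] Stop if $P_\beta(x^\nu)\le\epsilon^2/2$.
\end{itemize}
\end{algo}

As in \cite{WTMP}, put $\Pi_D^{{\rm C},\beta}(z):=0$ for
$z\in\interior\mathrm T_\beta$, and $\Pi_D^{{\rm C},\beta}(z):=\Pi_D(z)$
otherwise.

\begin{theorem}[Outer complexity]\label{thm:outer}
Under Assumption~\ref{a:level}, Algorithm~\ref{alg} stops at an iteration
$\bar\nu$ with
\[
\bar\nu=1\qquad\text{or}\qquad
\bar\nu<1+\log_{1/\rho}\frac{4\lambda^0(f(x^0)-\underline f)}{\epsilon^2}.
\]
Its output $x:=x^{\bar\nu}$ is $\epsilon$-approximately C-stationary: with
$\y_i:=\frac1{\lambda^{\bar\nu}}R_\beta(F_i(x))$,
\begin{gather*}
\dist\bigl(-\nabla f(x)-JF(x)^\top\y,N_C(x)\bigr)\le\epsilon,\qquad
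\|\min\{G(x),H(x)\}\|\le\epsilon,\\
\y_i\in N_D^{\rm C}\bigl(\Pi_D^{{\rm C},\beta}(F_i(x))\bigr)\quad
\text{for all }i.
\end{gather*}
\end{theorem}

\begin{proof}
If the algorithm does not stop at iteration $\nu\ge1$, then
\begin{equation}\label{penalty}
\underline f+\frac{\epsilon^2}{2\lambda^\nu}<s_\nu(x^\nu)\le s_\nu(x^0)
\le f(x^0)+\frac{\epsilon^2}{4\lambda^\nu},
\qquad\text{so}\qquad
\frac1{\lambda^\nu}<\frac{4(f(x^0)-\underline f)}{\epsilon^2}.
\end{equation}
Since $\lambda^\nu=\rho^\nu\lambda^0$, the algorithm stops. If $\bar\nu\ge2$,
taking $\nu=\bar\nu-1$ gives the bound.

The first stationarity condition is step 2, and the second follows from step 3
and \eqref{lower}. For the third, let $z=F_i(x)$. If
$z\in\interior\mathrm T_\beta$, then $R_\beta(z)\in N_D^{\rm C}(0)$ by
\eqref{sign}. Otherwise one of the first three rows of \eqref{table} applies, and
in those rows $u=\Pi_D(z)$ and $y\in N_D^{\rm C}(u)$.
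\end{proof}

\subsection{Total Complexity}

The starting point may depend on $\epsilon$. We therefore state the bound
uniformly over all admissible $x^0$ with $f(x^0)\le\bar f$, for an arbitrary
number $\bar f$.

\begin{theorem}[Total complexity]
Under Assumptions~\ref{a:level}--\ref{a:solver}, Algorithm~\ref{alg} returns an
$\epsilon$-approximate C-stationary point after $\mathcal O(\epsilon^{-4})$
gradient evaluations, for $\epsilon\in(0,1]$. The implied constant depends only
on the problem data and on $\beta,\rho,\lambda^0,c_1,\bar f$.
\end{theorem}

\begin{proof}
Let $M:=\rho^{-1}\max\{4(\bar f-\underline f),1/\lambda^0\}$ and
$b:=\bar f+M/4$. We have $1/\lambda^{\bar\nu}\le M\epsilon^{-2}$, directly if
$\bar\nu=1$ and by \eqref{penalty} otherwise. Hence
$s_\nu(x^{\nu,0})\le s_\nu(x^0)\le b$ for all $\nu\le\bar\nu$. Since
$f\le s_\nu$, the level sets of all the subproblems lie in the compact convex set
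$X:=\conv\{x\in C\mid f(x)\le b\}$, which does not depend on $\epsilon$.

On $X$, the map $\nabla P_\beta=\sum_iJF_i^\top(R_\beta\circ F_i)$ is a sum of
products of bounded Lipschitz maps, so it has a Lipschitz modulus $L_P$. Thus
$\nabla s_\nu$ has modulus $L_f+L_P/\lambda^\nu\le\bar L/\lambda^\nu$ on $X$,
where $\bar L:=\lambda^0L_f+L_P$. By Assumption~\ref{a:solver} and the formula
for a geometric sum, the number of gradient evaluations is at most
\[
c_1\bar\nu+\frac{c_1\bar L(b-\underline f)}{\epsilon^2}
\sum_{\nu=1}^{\bar\nu}\frac1{\lambda^\nu}
\ \le\ c_1\bar\nu+\frac{c_1\bar L(b-\underline f)M}{(1-\rho)\,\epsilon^4}.
\]
Finally, $\bar\nu=\mathcal O(1+\log\epsilon^{-1})$ by Theorem~\ref{thm:outer}.
\end{proof}

\section{Conclusion}

The identity \eqref{identity} determines the Lasry--Lions envelope of the
complementarity set and its gradient at the same time. Beyond the Lipschitz
continuity of that gradient, the analysis of the homotopy method needs only the
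sign pattern in \eqref{table} and the lower bound \eqref{lower}. These give the
stationarity results of \cite{WTMP} under the original hypotheses, and a total
complexity of $\mathcal O(\epsilon^{-4})$.

\end{document}
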